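# When serial dependence improves the rate of convergence for estimating the scedasis function of a heteroscedastic time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimation of the scedasis function is studied in the model for heteroscedastic extremes in which the probability integral transforms form a stationary series. The margins are assumed to be of Pareto type with a polynomial remainder and Hölder continuous in time. The series is assumed to be geometrically β-mixing and summably ρ-mixing. If the logarithm of the spectral tail process at lag one has infinite Fisher information around some nonzero point, the minimax risk is shown to be of smaller order than for independent data. A jump in the density suffices, and the dependence structure need not be known. Conversely, every admissible law with finite weighted Fisher information belongs to a Markov chain for which the rate for independent data is optimal. For an isolated atom in a known interval, approached at a polynomial speed within a specified range, the exact minimax rate is derived.

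**Keywords** Heteroscedastic extremes · Scedasis function · Spectral tail process · Fisher information · Minimax rate

**AMS 2000 Subject Classifications** 62G32 · 62M10 · 62C20

## 1 Introduction

Einmahl et al. (2016) describe a trend in the frequency of extreme events by a probability density $c$ on $[0,1]$, the scedasis function: the tail of the $i$th of $n$ observations is asymptotically $c(i/n)$ times a reference tail. Bücher and Jennessen (2024) admit serial dependence by requiring the probability integral transforms of the observations to be stationary. Jennessen and Bücher (2024) treat the weighted sequential tail empirical process and the Hill estimator in that model.

In these results, clustering of extremes is a cost. The kernel estimator of $c$, the estimator of its integral and the Hill estimator keep the rates of the independent case, and their asymptotic variances are multiplied by a common factor of at least one. None of them exploits the assumption that the serial copula is the same at all times. This paper asks whether that assumption can make $c$ *easier* to estimate than it is from independent data.

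The answer depends on the law $\nu$ of $\log\Theta_1$, where $(\Theta_t)$ is the spectral tail process. Suppose that the margins are of Pareto type with second-order exponent $a>0$ and are Hölder continuous of order $b\le1$ in time. For independent data, the pointwise minimax rate for $c$ is then $n^{-1/(2+1/a+1/b)}$. Under the mixing conditions of Section 2, we prove the following.

- If $\nu$ has infinite Fisher information on every neighbourhood of some nonzero point, this rate can be beaten by any prescribed factor, with an estimator that does not know $\nu$ (Theorem 4.1). The clusters need not contain any deterministic relation.
- If $\nu$ has finite weighted Fisher information, the rate remains optimal for a Markov chain with this $\nu$ (Theorem 4.2).
- If $\nu$ has an isolated nonzero atom in a known interval, approached with an exponent $0<\kappa\le a$, $\kappa<1/2$, the minimax rate is $n^{-1/d}$ with $d=2+\max\{1/a,\ 1/b+(1-2\kappa)/a\}$ (Theorem 4.3). A single value of $c$ may thus be as easy to estimate as the extreme value index.

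The reason is that consecutive members of a cluster lie at different heights, and the law of their distance on the probability scale does not change over time. Clusters therefore provide a yardstick by which an exceedance count at a low threshold, which is precise but biased, can be carried up to a high threshold.

Dependence has been used for marginal inference before. Chen et al. (2009) estimate the margin of a Markov chain with a parametric copula efficiently, and Ahmed and Einmahl (2019) reduce the variance of the Hill estimator through a related variable. Davis and Resnick (1989) observed that ratios of successive values reveal max-autoregressive coefficients. We know of no earlier improvement of the rate for the scedasis function. The summation over levels below follows the idea of multilevel Monte Carlo (Giles, 2008). Lemma 5.2 localizes Huber's variational characterization of Fisher information (Huber, 1981, Theorem 4.2). The lower bounds perturb the far tail, as in Hall and Welsh (1984).

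Section 2 lists the assumptions and gives examples. The estimator is constructed in Section 3, the rates are stated in Section 4, and Section 5 contains the proofs.

Limits refer to $n\to\infty$ unless indicated otherwise. We write $\nu\varphi=\int\varphi\,d\nu$ and $\|f\|_{C^j}=\sum_{l\le j}\|f^{(l)}\|_\infty$. The symbol $\lesssim$ denotes an inequality up to a constant factor.

## 2 Model assumptions

We observe $X_1,\dots,X_n$ with continuous distribution functions $F_{n,1},\dots,F_{n,n}$. Put
$$U_i=F_{n,i}(X_i),\qquad Y_i=\log\max(X_i,0),\qquad \Lambda_i(y)=-\log\{1-F_{n,i}(e^y)\}.$$
The variables $Z_i=-\log(1-U_i)$ are standard exponential, and $Z_i=\Lambda_i(Y_i)$ if $X_i>0$. Write $D_i=Z_{i+1}-Z_i$ and $D=D_0$. Fix $a>0$, $b\in(0,1]$ and $K\ge3$.

**(C0) Stationarity.** $U_1,\dots,U_n$ is a stretch of a strictly stationary series $U=(U_t)_{t\in\mathbb Z}$.

**(C1) Pareto-type tails.** Each $\Lambda_i$ is continuously differentiable on $[0,\infty)$, with $\Lambda_i'\ge1/K$. There are $\alpha\in[1/K,K]$, $\zeta\in[-K,K]$ and a positive probability density $c$ on $[0,1]$ such that
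$$|\Lambda_i(y)-\alpha y+\log c(i/n)+\zeta|+|\Lambda_i'(y)-\alpha|\le Ke^{-a\alpha y},\qquad y\ge0.$$

**(C2) Regularity in time.** We have $|\log c(s)-\log c(s')|\le K|s-s'|^b$ and
$$|\Lambda_i(y)-\Lambda_j(y)|+|\Lambda_i'(y)-\Lambda_j'(y)|\le K|(i-j)/n|^b,\qquad y\ge0.$$

**(C3) Mixing.** The β-mixing and maximal correlation coefficients of $U$ satisfy $\beta(l)\le Ke^{-l/K}$ and $\sum_{l\ge1}\rho(l)\le K$.

**(C4) Tail law at lag one.** There is a measure $\nu$ on $\mathbb R$ such that $\mathrm E[\varphi(D)\mid Z_0>z]\to\nu\varphi$ as $z\to\infty$, for all continuous $\varphi$ with compact support.

Condition (C0) is the stationarity assumption of Jennessen and Bücher (2024). Condition (C1) is a von Mises version of their second-order conditions, with extreme value index $\gamma=1/\alpha$ and remainder $t^{-a}$ at return period $t$. They assume Hölder continuity of order $1/2$ for $c$, whereas (C2) imposes Hölder continuity on the margins as well. For the coefficients in (C3), see Bradley (2005).

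Condition (C4) follows from regular variation of $1/(1-U_t)$, and $\nu$ is then the law of $\log\Theta_1$ restricted to $\{\Theta_1>0\}$ (Basrak and Segers, 2009). Split $\varphi$ into pieces supported near points $u$, and on each piece sandwich $\{Z_1>z\}$ between events $\{Z_0>z-u\pm\delta\}$. This gives the time change formula
$$\mathrm E[\varphi(D)\mid Z_1>z]\to\int\varphi(u)e^u\,\nu(du),\qquad z\to\infty. \tag{2.1}$$
Hence $\nu(\mathbb R)\le1$ and $\int e^u\nu(du)\le1$. We call measures with these two properties *admissible*.

A point $\xi$ is *regular* for $\nu$ if, on some open interval around $\xi$, the measure $\nu$ has an absolutely continuous density $f$ with $\int_{\{f>0\}}f'^2/f<\infty$. Otherwise $\xi$ is *singular*. Atoms are singular, and so are jumps and poles of a density.

The last condition is needed only for Theorem 4.3. Fix nondegenerate compact intervals $I\subset\operatorname{int}I'$ with $I'\subset\{u:1/K\le|u|\le K\}$.

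**(C5) Isolated atom.** There are $\xi\in I$ and $p\in[1/K,1]$ such that, for all $z\ge0$, each of
$$|\mathrm P(D\in I'\mid Z_0>z)-p|,\qquad |\mathrm P(D\in I'\mid Z_1>z)-pe^\xi|,\qquad \mathrm E[(D-\xi)^2\mathbf 1(D\in I')\mid Z_0>z]^{1/2}$$
is at most $Ke^{-\kappa z}$.

**Example 2.1** Let $X_i=c(i/n)W_i$, where $c$ is a positive density that is Hölder continuous of order $b$. Let $(V_t)$ be i.i.d. unit Fréchet. In both cases below, $\mathrm P(W_0>x)$ is a smooth function of $1/x\in[0,\infty)$ with positive derivative. Thus (C1) and (C2) hold with $\alpha=a=1$ for large $K$.

(i) Let $W_t=\max\{\lambda W_{t-1},(1-\lambda)V_t\}$ with $\lambda\in(0,1)$. This ARMAX process is geometrically β-mixing (Bücher and Jennessen, 2024, Example 2.1). It is Markov, and $(W_0,W_l)$ has the Marshall–Olkin copula with parameters $1$ and $\lambda^l$. The maximal correlation of such a copula is the geometric mean of its parameters (Bücher and Staud, 2024, Theorem 2.1), so $\rho(l)=\lambda^{l/2}$. Given $Z_0=z$, we have $D=\log\lambda+O(e^{-z})$ outside an event of probability $O(e^{-z})$. Hence (C5) holds with $\xi=\log\lambda$, $p=1$ and $\kappa=1/2$.

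(ii) Let $W_t=\max(V_t,A_tV_{t-1})$, where the $A_t$ are i.i.d. uniform on $[0,1/2]$ and independent of $(V_t)$. This series is 1-dependent. A large $W_0$ equals $V_0$ with limiting probability $4/5$, so $\nu$ has density $\frac85e^u\mathbf 1(u<-\log2)$. There is no atom, but $-\log2$ is singular.

## 3 A corrected estimator of the scedasis function

A *probe* is a pair $(\chi,\xi)$, where $1/K\le|\xi|\le K$ and $\chi$ is a $C^2$ function supported in $[-2K,2K]$. Its *defect* $w(z)$ is the largest of the three numbers
$$\mathrm E[\chi(D)^2\mid Z_0>z]^{1/2},\qquad \big|\mathrm E[\chi'(D)\mid Z_0>z]-1\big|,\qquad \sup_{\|f\|_{C^1}\le1}\big|\mathrm E[e^{-D}\chi'(D)f(D)\mid Z_1>z]-f(\xi)\big|.$$
A small defect means that $\chi(D)$ has little variance but responds to a shift of the increments near $\xi$.

Divide $\{1,\dots,n\}$ into consecutive cells of length $8N$, adding any remainder to the last cell. In cell $j$, let $G_j,G_j',A_j,B_j$ be the first, third, fifth and seventh block of length $N$. Put
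$$\omega=(N/n)^b,\qquad z^*=\frac{\log N}{1+2a},\qquad \eta=e^{-az^*}=(e^{z^*}/N)^{1/2},$$
and choose levels $z_0,z_1$ with
$$10K\le z_0\le z^*-10K,\qquad z^*+10K\le z_1\le\log N. \tag{3.1}$$
Fix a $C^2$ function $\Gamma$ with $0\le\Gamma'\le2$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let
$$g(z)=\Gamma(z-z_0)-\Gamma(z-z_1),\qquad \Phi(z,z')=g(z)e^z\chi(z'-z).$$

Given a value $\tilde\alpha$ for $\alpha$, set $y^*=z^*/\tilde\alpha$. For $i$ in cell $j$, define
$$\hat H_j(y)=\frac1N\sum_{l\in A_j}\mathbf 1(Y_l>y),\qquad \hat Z_i=-\log\hat H_j(Y_i\wedge y^*)+\tilde\alpha(Y_i-y^*)_+,$$
and let
$$\hat\ell_j=\log\hat H_j(y^*)+\frac1{\xi N}\sum_{i\in B_j}\Phi(\hat Z_i,\hat Z_{i+1}), \tag{3.2}$$
with $\hat\ell_j=0$ if $\hat H_j(y^*)=0$. Write $\hat\ell(s)=\hat\ell_j$ if $\lceil ns\rceil\vee1$ lies in cell $j$. With $[\cdot]_K$ denoting projection onto $[-K,K]$, the estimator is
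$$\hat c(s)=\Big(\int_0^1\exp\big([\hat\ell(u)-\hat\ell(s)]_K\big)\,du\Big)^{-1}.$$

The first term in (3.2) is the usual local exceedance count on the logarithmic scale. The second term corrects both its bias and its sampling error, up to an unknown constant. By (C0), this constant is the same in all cells and cancels.

For the following bound, let $\mathcal Z=[z_0-5K,z_1+5K]$ and $v_x^2=N^{-1}\int_{z_0}^{z_1}e^{(1-2x)z}dz$.

**Proposition 3.1** *Suppose that (C0)–(C3) and (3.1) hold, and that $n^\delta\le N\le n^{1-\delta}$ for some $\delta>0$. Let $\tilde\alpha$ and $(\chi,\xi)$ be nonrandom, with*
$$\tau:=|\tilde\alpha/\alpha-1|\le\log^{-2}n,\qquad \|\chi\|_{C^2}\le L,\qquad w(z)\le Me^{-\kappa z}\ \text{ on }\mathcal Z,$$
*where $L\ge1$ and $\kappa\in[0,1/2]$. Then, for $n\ge n_0(a,b,K,\delta)$ and all $s\in[0,1]$,*
$$\begin{aligned}\mathrm E|\hat c(s)-c(s)|\lesssim{}&\omega+\tau+e^{-az_1}+(e^{z_0}/N)^{1/2}+M\Big\{v_\kappa+\omega\int_{z_0}^{z_1}e^{-\kappa z}dz+\tau e^{-\kappa z^*}\log^2n\Big\}\\&+L\big\{v_a+(\omega+\tau)v_0+(\omega+\eta+\tau)^2\log^3n\big\},\end{aligned}$$
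*with a constant that depends only on $a,b,K$.*

The inputs will be estimated from the remaining blocks. Let $k=\lfloor n^{2a/(1+2a)}\rfloor$, and let $Y_{(l)}$ be the $l$th largest of the $Y_i$ with $i\in\bigcup_jG_j$. We take for $\tilde\alpha$ the estimator
$$\hat\alpha=\frac{\log2}{Y_{(k)}-Y_{(2k)}},$$
projected onto $[1/K,K]$ and set to $1$ if undefined. The probe will be chosen from the empirical distribution $\hat\nu$ of the values $\hat\alpha(Y_{i+1}-Y_i)$, taken over those $i\in\bigcup_jG_j'$ with $\hat\alpha Y_i>\log(n/k)$. If there are no such indices, put $\hat\nu=0$.

## 4 Rates of convergence

For a given law of $U$, let
$$\mathcal R_n(\hat c,U,s)=\sup\mathrm E|\hat c(s)-c(s)|,$$
where the supremum is over all margins and parameters satisfying (C1) and (C2). For $\kappa\in[0,1/2]$, define
$$d_\kappa=2+\frac1b+\frac{1-2\kappa}a,\qquad r_n(\kappa)=\max\big\{n^{-a/(1+2a)},\ n_\kappa^{-1/d_\kappa}\big\},$$
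where $n_\kappa=n$ for $\kappa<1/2$ and $n_{1/2}=n/\log n$. In particular, $r_n(0)=n^{-1/(2+1/a+1/b)}$.

**Theorem 4.1** *For every $\varepsilon>0$ there are estimators $\hat c_n$, depending only on $a,b,K,\varepsilon$, with the following property. If $U$ satisfies (C0), (C3) and (C4), and $\nu$ has a singular point $\xi$ with $1/K<|\xi|<K$, then*
$$\limsup_{n\to\infty}\ r_n(0)^{-1}\sup_{s\in[0,1]}\mathcal R_n(\hat c_n,U,s)\le\varepsilon.$$

Since $K$ may be enlarged, every nonzero singular point is covered. For each such $U$, the minimax risk is therefore $o(r_n(0))$.

**Theorem 4.2** *Let $\nu$ be admissible, with a locally absolutely continuous density $f$ such that*
$$\int_{\{f>0\}}(1+e^u)\frac{f'(u)^2}{f(u)}\,du<\infty. \tag{4.1}$$
*If $K$ is large enough, there is a stationary Markov chain $U$ satisfying (C3), and (C4) with this $\nu$, such that*
$$\inf_{\hat c}\mathcal R_n(\hat c,U,s)\asymp r_n(0)\qquad\text{for every }s\in[0,1].$$
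*The infimum includes estimators that know the law of $U$. For $\nu=0$, the chain is an i.i.d. sequence.*

Condition (4.1) holds, for instance, in the Hüsler–Reiss case, where $\nu$ is normal. For admissible laws whose support is compact and does not contain zero, the two theorems form a dichotomy, because such a law either has a nonzero singular point or satisfies (4.1). Laws that violate (4.1) only near zero or at infinity are not covered.

**Theorem 4.3** *Let $0<\kappa\le\min(a,1/2)$, excluding the case $\kappa=a=1/2$. Let $\mathcal U_\kappa$ be the class of stationary series satisfying (C3) and (C5). There are estimators $\hat c_n$, depending only on $a,b,K,\kappa,I,I'$, such that*
$$\sup_{U\in\mathcal U_\kappa}\ \sup_{s\in[0,1]}\mathcal R_n(\hat c_n,U,s)\lesssim r_n(\kappa).$$
*If $K$ is large enough, then also*
$$\inf_{\hat c}\sup_{U\in\mathcal U_\kappa}\mathcal R_n(\hat c,U,s)\gtrsim r_n(\kappa)\qquad\text{for every }s\in[0,1],$$
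*and the minimax rate for $\gamma$ over the same class is $n^{-a/(1+2a)}$.*

On this class, dependence improves the rate for the scedasis function but not the rate for the extreme value index. The two rates coincide when $a/(2b)\le\kappa<1/2$.

**Example 4.4** The simulations in Jennessen and Bücher (2024) use Example 2.1(i) with a piecewise linear $c$, so that $a=b=1$. Over the corresponding class of margins, the minimax rate for $\lambda=0$ is $n^{-1/4}$. For $\lambda$ in a known compact subinterval of $(0,1)$, Theorem 4.3 gives a risk of order at most $(\log n/n)^{1/3}$. In Example 2.1(ii) with $b=1$, Theorem 4.1 shows that the minimax risk is $o(n^{-1/4})$. We do not know its exact order.

These gains rest on the exact stationarity in (C0). Adaptation to $a$ and $b$ and finite-sample performance are not addressed.

## 5 Proofs

By (C3), any square integrable functions $f_i=f_i(Z_i,Z_{i+1})$ satisfy
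$$\operatorname{Var}\Big(\sum_if_i\Big)\le(3+2K)\sum_i\mathrm Ef_i^2. \tag{5.1}$$
Extend each of the blocks $G_j,G_j',A_j,B_j$ by one index to the right. Repeated use of the definition of $\beta(N)$ shows that the joint law of the extended blocks is within $n\beta(N)$ of the product of their laws in total variation. This error decays faster than any power of $n$, and $\hat c$ is bounded. In all upper bounds we may therefore treat the blocks as independent, which preserves (5.1).

**Proof of Proposition 3.1** We have $1/c(s)=\int_0^1\exp\{\log c(u)-\log c(s)\}\,du$, and the exponent lies in $[-K,K]$. It thus suffices to find a number $m_1$, common to all cells, such that
$$\mathrm E\min\big(1,|\hat\ell_j-m_1-\log c(s)|\big)$$
obeys the asserted bound whenever $s$ belongs to cell $j$. Fix the cell and drop the index $j$.

*Step 1: the error of $\hat Z_i$.* By (C1) and (C2), $|\Lambda_i(y)-\alpha y|\le3K$ and $\Lambda_i'\le2K$. Hence $T_i=\Lambda_i^{-1}$ is defined on $\mathcal Z$, and $z_i^*=\Lambda_i(y^*)$ is within $4K$ of $z^*$. Put
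$$H=\mathrm E\hat H,\qquad R=\hat H/H-1,\qquad \bar\Lambda=-\log H.$$
At each $y\ge0$, the values $\bar\Lambda(y)$ and $\bar\Lambda'(y)$ are convex combinations of the $\Lambda_l(y)$ and the $\Lambda_l'(y)$, $l\in A$, respectively. By (5.1), $\mathrm ER(y)^2\lesssim e^{\alpha y}/N$.

Let $\Omega=\{\sup_{0\le y\le y^*}|R(y)|\le1/2\}$. Take a grid in $[0,y^*]$, including the endpoints, with a mesh of constant order such that $H$ changes by a factor of at most $9/8$ between neighbours. By monotonicity, $|R|\le1/4$ on the grid implies $\Omega$. Chebyshev's inequality and a geometric sum give $\mathrm P(\Omega^c)\lesssim\eta^2$. We work on $\Omega$ from now on.

If $Z_i\in\mathcal Z$, then $\hat Z_i=Z_i+e_i(Z_i)$, where
$$e_i(z)=e_{i1}(z)+e_{i2}(z)-\log\{1+R(T_i(z)\wedge y^*)\}, \tag{5.2}$$
$$e_{i1}(z)=\bar\Lambda(T_i(z))-z,\qquad e_{i2}(z)=\int_{y^*}^{T_i(z)\vee y^*}\{\tilde\alpha-\bar\Lambda'(y)\}\,dy.$$
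Conditions (C1) and (C2) yield, on $\mathcal Z$,
$$|e_{i1}|+|e_{i1}'|\lesssim\omega,\qquad |e_{i2}|+|e_{i2}'|\lesssim(\eta+\tau\log n)\mathbf 1(z\ge z_i^*). \tag{5.3}$$
With $\bar\eta=\omega+\eta+\tau\log n$, it follows for large $n$ that
$$|e_i(z)|\le1,\qquad \mathrm E[e_i(z)^2\mathbf 1_\Omega]\lesssim\bar\eta^2,\qquad z\in\mathcal Z. \tag{5.4}$$

The variable $\hat Z_i$ is a nondecreasing function of $Y_i$. Consequently, if $(Z_i,Z_{i+1})$ or $(\hat Z_i,\hat Z_{i+1})$ lies in the support of $\Phi$, then
$$Z_i,Z_{i+1}\in\mathcal Z\qquad\text{and}\qquad|D_i|\le2K+2. \tag{5.5}$$

*Step 2: linearization.* Let $\mathrm E_B$ denote expectation given block $A$. Define signed measures by
$$\begin{aligned}\pi_0(dz)&=\mathrm E[g(Z_0)e^{Z_0}\chi'(D);\ Z_0\in dz],\\ \pi_1(dz)&=\mathrm E[g(Z_0)e^{Z_0}\chi'(D);\ Z_1\in dz],\\ \pi_2(dz)&=\mathrm E[(g+g')(Z_0)e^{Z_0}\chi(D);\ Z_0\in dz].\end{aligned}$$
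The second derivatives of $\Phi$ are $O(Le^z)$. Taylor's formula, (5.5) and the exponential margins give, for $i\in B$,
$$\mathrm E_B\Phi(\hat Z_i,\hat Z_{i+1})=m_0+\int e_{i+1}\,d\pi_1-\int e_i\,d\pi_0+\int e_i\,d\pi_2+O\Big(L\int_{\mathcal Z}(e_i^2+e_{i+1}^2)\,dz\Big). \tag{5.6}$$
By (C0), $m_0=\mathrm E\Phi(Z_0,Z_1)$ is common to all cells. By (5.4), the remainder has mean $O(L\bar\eta^2\log n)$.

*Step 3: replacing the measures.* Let $\sigma$ be one of
$$\pi_0(dz)-g(z)\,dz,\qquad \pi_1(dz)-g(z-\xi)\,dz,\qquad \pi_2(dz).$$
These measures are absolutely continuous and supported in $\mathcal Z$. We claim that, for intervals $J=(t,t']\subset\mathcal Z$ of length at most one,
$$|\sigma(J)|\lesssim Me^{-\kappa t},\qquad |\sigma|(J)\lesssim L. \tag{5.7}$$
The second bound is immediate. For $\pi_2$, the first follows from the Cauchy–Schwarz inequality. For the measure involving $\pi_1$, put
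$$f_z(u)=e^zg(z-u),\qquad S(z,f)=\mathrm E[e^{-D}\chi'(D)f(D)\mathbf 1(Z_1>z)]-e^{-z}f(\xi).$$
Integration by parts shows that
$$\sigma(J)=S(t,f_t)-S(t',f_{t'})+\int_t^{t'}S(z,\partial_zf_z)\,dz.$$
Here $|S(z,f)|\le w(z)e^{-z}\|f\|_{C^1}$ and $\|f_z\|_{C^1}+\|\partial_zf_z\|_{C^1}\lesssim e^z$, which proves the claim. The case of $\pi_0$ is the same, using the second quantity in the defect.

By a further integration by parts, $|\int_Jq\,d\sigma|$ is at most a constant times $Me^{-\kappa t}$ times the sum of the supremum norm and the total variation of $q$ on $J$. We apply this to the terms in (5.2), summing over a partition of $\mathcal Z$.

By (5.3), the term $e_{i1}$ contributes $O(M\omega\int_{z_0}^{z_1}e^{-\kappa z}dz)$.

On $\{z>z_i^*\}$, the logarithmic term is constant, with mean absolute value $O(\eta)$. Together with $e_{i2}$, it contributes in mean at most a constant times
$$M(\eta+\tau\log n)\int_{z^*}^{z_1}e^{-\kappa z}dz\le M\big(v_\kappa+\tau e^{-\kappa z^*}\log^2n\big),$$
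where the Cauchy–Schwarz inequality was used for the first summand.

On $\{z\le z_i^*\}$, write $\log(1+R)=R+O(R^2)$. By (5.7), the quadratic part contributes $O(L\eta^2)$ in mean. The linear part is
$$\int_{z\le z_i^*}R(T_i(z))\,\sigma(dz)=\frac1N\sum_{l\in A}\{\varphi(Y_l)-\mathrm E\varphi(Y_l)\},\qquad \varphi(y)=\int_{z\le z_i^*}\frac{\mathbf 1(T_i(z)<y)}{H(T_i(z))}\,\sigma(dz).$$
The function $1/H(T_i(z))$ is increasing and of order $e^z$. Therefore
$$|\varphi(Y_l)|\lesssim Me^{(1-\kappa)(Z_l\wedge z^*)}\mathbf 1(Z_l\ge z_0-6K),\qquad \mathrm E\varphi(Y_l)^2\lesssim NM^2v_\kappa^2.$$
By (5.1), the linear part has $L^2$-norm $O(Mv_\kappa)$.

*Step 4: the main term.* Up to errors covered by the asserted bound, the average of (5.6) over $i\in B$ equals
$$m_0+\frac1N\sum_{i\in B}\int\{g(z-\xi)-g(z)\}e_i(z)\,dz.$$
We have replaced $e_{i+1}$ by $e_i$ here. This changes only the two boundary summands, at a cost of $O(N^{-1}\log n)=O(\eta^2\log n)$. Next,
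$$g(z-\xi)-g(z)=\xi\{\psi(z-z_1)-\psi(z-z_0)\},\qquad \psi(z)=\frac{\Gamma(z)-\Gamma(z-\xi)}\xi,$$
and $\psi$ is a probability density supported in $[-K,K+1]$.

On the support of $\psi(\cdot-z_0)$ we have $z\le z_i^*$, so that $\mathrm E[|e_i(z)|\mathbf 1_\Omega]\lesssim\omega+(e^{z_0}/N)^{1/2}$. On the support of $\psi(\cdot-z_1)$ we have $z\ge z_i^*$. With $\theta=\tilde\alpha/\alpha$, Condition (C1) then gives
$$\begin{aligned}e_i(z)&=-\log\hat H(y^*)+\tilde\alpha T_i(z)-z^*-z\\&=\log c(s)-\log\hat H(y^*)+\{(\theta-1)z+\theta\zeta-z^*\}+O(\omega+\tau+e^{-az_1}).\end{aligned}$$
The term $\log\hat H(y^*)$ thus cancels in (3.2). Up to errors of the asserted order in mean, $\mathrm E_B\hat\ell$ equals $\log c(s)+m_1$, where
$$m_1=m_0/\xi+\int\psi(z-z_1)\{(\theta-1)z+\theta\zeta-z^*\}\,dz$$
does not depend on the cell.

*Step 5: the variance.* By (5.1), the variance of $\hat\ell$ given block $A$ is at most a constant times $N^{-2}\sum_{i\in B}\mathrm E_B\Phi(\hat Z_i,\hat Z_{i+1})^2$. Put $\hat D_i=\hat Z_{i+1}-\hat Z_i$. The $i$th summand vanishes unless (5.5) holds, and then
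$$|\Phi(\hat Z_i,\hat Z_{i+1})|\lesssim e^{Z_i}\{|\chi(D_i)|+L|\hat D_i-D_i|\}.$$
Summing over unit intervals for $Z_i$, the first term contributes $O(M^2v_\kappa^2)$ to the variance.

If $Y_i\wedge Y_{i+1}>y^*$, then $\hat D_i=\tilde\alpha(Y_{i+1}-Y_i)=D_i+O(\tau+\omega+e^{-aZ_i})$. This contributes $O(L^2\{(\omega+\tau)^2v_0^2+v_a^2\})$. Otherwise both $Z_i$ and $Z_{i+1}$ are at most $z^*+O(1)$, and (5.4) gives a contribution with mean $O(L^2\bar\eta^2\eta^2)$. Taking square roots completes the proof. ∎

**Proof of Theorem 4.1** For a sub-probability measure $\mu$, let
$$w_\mu(\chi,\xi)=\max\Big\{(\mu\chi^2)^{1/2},\ \sup_{\|f\|_{C^1}\le1}|\mu(f\chi')-f(\xi)|\Big\}.$$
By (C4), (2.1) and the Arzelà–Ascoli theorem, the defect of a fixed probe converges to $w_\nu(\chi,\xi)$ as $z\to\infty$.

Fix a sequence $(\chi_l,\xi_l)_{l\ge1}$ that is dense among all probes for the norm $\|\chi\|_{C^1}+|\xi|$. For a constant $m\ge10K$ to be chosen, set
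$$N=\lceil nr_n(0)^{1/b}/m\rceil,\qquad z_0=z^*-m,\qquad z_1=z^*+m.$$
Use $\tilde\alpha=\hat\alpha$ and the first probe with $l\le n$ and $w_{\hat\nu}(\chi_l,\xi_l)<2e^{-m}$. If there is none, take $l=1$.

By Lemma 5.2 below, $w_\nu(\chi_{l_0},\xi_{l_0})<e^{-m}$ for some $l_0$. By the Arzelà–Ascoli theorem, the inequalities
$$|w_{\hat\nu}(\chi_l,\xi_l)-w_\nu(\chi_l,\xi_l)|<e^{-m},\qquad l\le l_0,$$
hold as soon as $|\hat\nu\varphi-\nu\varphi|$ is small for finitely many compactly supported Lipschitz functions $\varphi$. By Lemma 5.1, these inequalities and $\tau\le\log^{-2}n$ hold outside an event of probability $O(k^{-1}\log^4n)=o(r_n(0))$, uniformly in the margins.

Outside that event, the selected index is at most $l_0$, and for large $n$ the selected probe has defect at most $4e^{-m}$ on $\mathcal Z$. Apply Proposition 3.1 conditionally on the blocks $G_j,G_j'$, with
$$\kappa=0,\qquad M=4e^{-m},\qquad L=1+\max_{l\le l_0}\|\chi_l\|_{C^2}.$$
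We have $\omega\sim m^{-b}r_n(0)$, $\eta\le mr_n(0)$, $v_0\le e^{m/2}\eta$ and $v_a\le e^{am}\eta v_0$. By Lemma 5.1, all terms containing $L$ or $\tau$ have mean $o(r_n(0))$. The upper limit in the theorem is thus at most
$$C(a,b,K)\{m^{-b}+me^{-am}+me^{-m/2}\},$$
which is below $\varepsilon$ for large $m$. ∎

**Lemma 5.1** *Assume (C0)–(C3), let $N$ be as in Proposition 3.1, and put $\tau=|\hat\alpha/\alpha-1|$.*

*(a) For $x>0$, $\mathrm P(\tau>x)\lesssim1/(kx^2)$. Hence $\mathrm E\tau\lesssim k^{-1/2}$ and $\mathrm E\tau^2\lesssim k^{-1}\log k$.*

*(b) Let $\varphi$ be Lipschitz with compact support. Given $\hat\alpha$ with $\tau\le\log^{-2}n$,*
$$\hat\nu\varphi=\bar\nu\varphi+O(\tau+n^{-b}+k^{-1/2})+\Delta,\qquad \mathrm E[\Delta^2\mid\hat\alpha]\lesssim1/k,$$
*where $\bar\nu$ is a mixture of the laws $\mathrm P(D\in\cdot\mid Z_0>z)$ with $|z-\log(n/k)|\le4K$. The constants may depend on $\varphi$.*

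**Proof** (a) The expected number of exceedances of $y$ in $\bigcup_jG_j$ is $C_ne^{-\alpha y}\{1+O(e^{-a\alpha y})\}$, with $C_n\asymp n$. For $l\in\{k,2k\}$, define $y_l$ by $C_ne^{-\alpha y_l}=l$. Then $e^{-a\alpha y_l}\asymp k^{-1/2}$ and $y_k-y_{2k}=(\log2)/\alpha$.

Let $Ck^{-1/2}\le x\le1$ with $C$ large. The expected counts at $y_l\pm x$ differ from $l$ by at least a constant times $kx$, while the variances are $O(k)$ by (5.1). Chebyshev's inequality gives $\mathrm P(|Y_{(l)}-y_l|>x)\lesssim1/(kx^2)$. The assertion follows since $\tau$ is bounded.

(b) The event $\{\hat\alpha Y_i>\log(n/k)\}$ equals $\{Z_i>t_i\}$ for some $t_i$ with $|t_i-\log(n/k)|\le4K$. On this event, (C1) and (C2) give
$$\varphi(\hat\alpha(Y_{i+1}-Y_i))=\varphi(D_i)+O(\tau+n^{-b}+k^{-1/2}).$$
Let $S_\varphi=\sum\varphi(D_i)\mathbf 1(Z_i>t_i)$, with the sum over $\bigcup_jG_j'$. With the convention $0/0=0$,
$$\Big|\frac{S_\varphi}{S_1}-\frac{\mathrm ES_\varphi}{\mathrm ES_1}\Big|\le\frac{|S_\varphi-\mathrm ES_\varphi|+\|\varphi\|_\infty|S_1-\mathrm ES_1|}{\mathrm ES_1}.$$
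Since $\mathrm ES_1\asymp k$, inequality (5.1) completes the proof. ∎

**Lemma 5.2** *Let $\xi$ be singular for $\nu$, and let $\mathcal O=(\xi-1,\xi+1)$. Then $\inf\{w_\nu(\chi,\xi):\chi\in C_c^\infty(\mathcal O)\}=0$.*

**Proof** The Sobolev space $\mathcal H=H^1(\mathcal O)$ embeds continuously in the bounded continuous functions. Hence $f\mapsto f(\xi)$ and $f\mapsto\nu(f\chi')$ define elements $\delta_\xi$ and $\ell_\chi$ of its dual $\mathcal H^*$. It suffices to show that $(0,\delta_\xi)$ lies in the closure of the subspace
$$\{(\chi,\ell_\chi):\chi\in C_c^\infty(\mathcal O)\}$$
of the Hilbert space $L^2(\nu)\times\mathcal H^*$.

Suppose it does not. Then there are $u\in L^2(\nu)$ and $f\in\mathcal H$ with $f(\xi)\ne0$ such that
$$\nu(u\chi)+\nu(f\chi')=0\qquad\text{for all }\chi\in C_c^\infty(\mathcal O).$$
Thus the measure $f\nu$ has the finite measure $u\nu$ as its distributional derivative on $\mathcal O$, and so it has a density $q$ of bounded variation.

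On an interval around $\xi$ where $|f|$ is bounded away from zero, $\nu$ has the bounded density $p=q/f$. There $q'=up$. Hence $q$ and $p$ are absolutely continuous, and $p'=p(u-f')/f$. It follows that, on this interval,
$$\int_{\{p>0\}}p'^2/p\lesssim\int(u^2+f'^2)\,p<\infty.$$
So $\xi$ is regular, a contradiction. ∎

**Proof of Theorem 4.2** For the upper bound, omit the second term in (3.2) and take $N=\lceil nr_n(0)^{1/b}\rceil$. By Step 1 of the proof of Proposition 3.1, on $\Omega$,
$$\log\hat H(y^*)=\log c(s)+\zeta-\alpha y^*+O(\omega+\eta+|R(y^*)|).$$
Together with Lemma 5.1(a), this gives the risk $O(r_n(0))$ for every $U$ satisfying (C3).

*Step 1: chains with restarts.* Let $\pi$ be a probability density and $Q(x,y)$ a sub-Markov transition density on $(0,\infty)$. Write $\pi Q(y)=\int\pi(x)Q(x,y)\,dx$ and $q(x)=1-\int Q(x,y)\,dy$. If $\pi Q\le\pi$ and $\int\pi q>0$, then
$$\mu=\frac{\pi-\pi Q}{\int\pi q} \tag{5.8}$$
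is a probability density. Consider the chain that moves from $x$ according to $Q$ or, with probability $q(x)$, restarts from $\mu$. It has stationary density $\pi$.

Take $\pi(x)=e^{-x}$ and $Q(x,y)=f(y-x)$. Admissibility gives $\pi Q\le\pi$. By the Minkowski and Cauchy–Schwarz inequalities, the norm of $Q$ on $L^2(\pi)$ satisfies
$$\|Q\|\le\int e^{u/2}\nu(du)<1,$$
and in particular $\int\pi q>0$. Let $(Z_t)$ be the resulting stationary chain and $U_t=1-e^{-Z_t}$. It satisfies (C4), and it is i.i.d. if $\nu=0$.

The transition operator $P$ is a rank-one perturbation of $Q$, so the essential spectrum of $P^*P$ lies in $[0,\|Q\|^2]$. If $\rho(1)=1$, then $P^*P$ would have a centred eigenfunction $h$ with eigenvalue one, and $h(Z_1)=Ph(Z_0)$ almost surely. There are two cases.

- If $\int e^u\nu(du)<1$, then $\mu>0$ everywhere, and the restarts force $h$ to be constant.
- Otherwise $f>0$ on an open interval $J\subset(0,\infty)$. Then $Ph(x)=h(x+u)$ for almost all $(x,u)\in(0,\infty)\times J$, which forces $Ph$, and hence $h$, to be constant.

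Thus $\rho(1)<1$, and $\rho(l)\le\rho(1)^l$ by the Markov property. Since $\mu/\pi$ is bounded, conditioning on the first restart gives
$$\beta(l)\lesssim\|Q\|^l+\sum_{j<l}\|Q\|^j\rho(1)^{l-1-j}.$$
So (C3) holds for large $K$.

*Step 2: a local perturbation.* Let $\varepsilon\to0$, and let $m\ge1$ and $t\to\infty$ satisfy $t+m=a^{-1}\log(1/\varepsilon)$. Put
$$\phi(y)=\Gamma\Big(\frac{y-t}m\Big),\qquad \varepsilon(u)=\varepsilon\big(1-\varepsilon^{-1/b}|u-s|\big)_+,\qquad \varepsilon_i=\varepsilon(i/n).$$
Under $\mathrm P$, let $\Lambda_i(y)=y$ and $c\equiv1$. Under $\tilde{\mathrm P}$, use the same chain with $\Lambda_i(y)=y-\varepsilon_i\phi(y)$ and $\tilde c(u)\propto e^{\varepsilon(u)}$. Both models satisfy (C1) and (C2), and $\tilde c(s)-1\ge\varepsilon/2$ for small $\varepsilon$.

Reveal the restart times to the statistician. Let $h_i^2$ be the squared Hellinger distance between the two laws of the $i$th transition, given $Y_{i-1}=x$. For $\vartheta\in[0,1]$, put $x_\vartheta=x-\vartheta\varepsilon_{i-1}\phi(x)$ and $y_\vartheta=y-\vartheta\varepsilon_i\phi(y)$. The square roots of the two transition densities are the values at $\vartheta=0$ and $\vartheta=1$ of
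$$\Psi(x_\vartheta,y_\vartheta)\{1-\vartheta\varepsilon_i\phi'(y)\}^{1/2},$$
where $\Psi(x,y)$ equals $Q(x,y)^{1/2}$ or $\{q(x)\mu(y)\}^{1/2}$, according to the type of transition. Differentiating in $\vartheta$ and applying the Cauchy–Schwarz inequality yields
$$\mathrm Eh_i^2\lesssim\sum_\Psi\sup_\vartheta\iint e^{-x}\Big[\{\varepsilon_{i-1}\phi(x)\partial_1\Psi+\varepsilon_i\phi(y)\partial_2\Psi\}^2+\varepsilon^2\phi'(y)^2\Psi^2\Big]dx\,dy, \tag{5.9}$$
with $\Psi$ and its derivatives evaluated at $(x_\vartheta,y_\vartheta)$. Passing to the variables $(x_\vartheta,y_\vartheta)$ moves each coordinate by at most one and changes the measure by a bounded factor.

The restart part of (5.9) is $O(\varepsilon^2e^{-t})$ provided that, on $[t,\infty)$,
$$|(\sqrt q)'|\lesssim1,\qquad \mu(y)+\{(\sqrt\mu)'(y)\}^2\lesssim e^{-y}. \tag{5.10}$$
The initial observation likewise contributes $O(\varepsilon^2e^{-t})$. Only $O(n\varepsilon^{1/b})$ transitions differ between the two models.

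*Step 3: conclusion.* For the present chain, $q(x)\ge\int_{-\infty}^{-x}f$. By the Cauchy–Schwarz inequality and (4.1),
$$q'(x)^2=\Big(\int_{-\infty}^{-x}f'\Big)^2\lesssim q(x).$$
Similarly, $\mu(y)\propto e^{-y}q_1(y)$ with $q_1(y)=1-\int_{-\infty}^ye^uf(u)\,du\ge\int_y^\infty e^uf(u)\,du$, and
$$q_1'(y)^2=\Big(\int_y^\infty e^u(f+f')(u)\,du\Big)^2\lesssim q_1(y).$$
This proves (5.10).

For $\Psi=\sqrt Q$, the integrand in (5.9) vanishes unless $x\vee y>t$. This part is therefore at most a constant times
$$\varepsilon^2e^{-t}\int_{\{f>0\}}(1+e^u)(f'^2/f+f)(u)\,du.$$
With $m=1$, we obtain $\sum_i\mathrm Eh_i^2\lesssim n\varepsilon^{2+1/a+1/b}$. Choose $\varepsilon$ as a small multiple of $r_n(0)$ and apply Lemma 5.3. ∎

The next lemma is an elementary form of the Hellinger process bounds of Kabanov et al. (1986).

**Lemma 5.3** *Let $\mathrm P$ and $\tilde{\mathrm P}$ be laws of a finite sequence, with conditional densities $p_i$ and $\tilde p_i$ given the past. Let $h_i^2=\int(\sqrt{p_i}-\sqrt{\tilde p_i})^2$ and $S=\sum_i\mathrm Eh_i^2$. If $S$ is below a suitable absolute constant, then*
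$$\mathrm E|T-x|+\tilde{\mathrm E}|T-\tilde x|\ge|x-\tilde x|/4$$
*for every statistic $T$ and all $x,\tilde x\in\mathbb R$.*

**Proof** Under $\mathrm P$, the variable $u_i=(\tilde p_i/p_i)^{1/2}-1$ has conditional mean $-h_i^2/2$ and conditional second moment at most $h_i^2$. Hence $\mathrm E\sum u_i^2\le S$ and $\mathrm E|\sum u_i|\le S/2+\sqrt S$.

For small $S$, both sums are at most $1/10$ in absolute value with probability at least $1/2$. On that event, $\log(1+u_i)\ge u_i-u_i^2$, so the likelihood ratio $\prod(1+u_i)^2$ is at least $1/2$. The triangle inequality gives the assertion. ∎

**Proof of Theorem 4.3** *Step 1: the upper bound.* Write $r=r_n(\kappa)$ and choose
$$N=\lceil nr^{1/b}\rceil,\qquad z_0=10K,\qquad z_1=a^{-1}\log(1/r).$$
Then $\omega\asymp r$ and $N\ge(n/n_\kappa)\,r^{-2-(1-2\kappa)/a}$. Since $\kappa\le\min(a,1/2)$, it follows that
$$z_1\le\log N,\qquad v_0\le1,\qquad N^{-1/2}\le r,\qquad v_a\le v_\kappa\lesssim r,\qquad \eta^2\le r^{2(1+2a-2\kappa)/(1+2a)}.$$
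The last exponent exceeds one because $\kappa=a=1/2$ is excluded. Moreover, $r=o(r_n(0))$ implies $z_1-z^*\to\infty$, so (3.1) holds.

Let $\varrho$ be a smooth function that equals one on $I$ and is supported in $I'$. For $\chi(u)=(u-\xi)\varrho(u)/p$ we have $\chi(\xi)=0$ and $\chi'(\xi)=1/p$. Uniformly in $\|f\|_{C^1}\le1$, each of the functions $\chi$, $\chi'$ and $e^{-u}\chi'(u)f(u)$ differs from its value at $\xi$ times $\mathbf 1_{I'}(u)$ by $O(|u-\xi|\mathbf 1_{I'}(u))$. Also, $Z_1>z$ and $D\in I'$ imply $Z_0>z-K$. By (C5), the probe $(\chi,\xi)$ therefore has defect $O(e^{-\kappa z})$.

Replace $p$ by $\hat p=\hat\nu\varrho$, projected onto $[1/K,1]$. Replace $\xi$ by $\hat\xi=\hat p^{-1}\int u\varrho(u)\,\hat\nu(du)$, projected onto $I$. The estimated probe satisfies the conditions of Proposition 3.1 with $L\lesssim1$ and
$$M=C\big\{1+r^{-\kappa/a}(|\hat p-p|+|\hat\xi-\xi|)\big\}.$$
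Now $(k/n)^\kappa+k^{-1/2}+n^{-b}\lesssim r^{\kappa/a}$. Lemma 5.1(b) and (C5) thus give $\mathrm E[M\mid\hat\alpha]\lesssim1+\tau/r$ on $\{\tau\le\log^{-2}n\}$.

By Lemma 5.1(a), the complement of this event has probability $o(r)$. On the event itself, $M$ has mean $O(1)$ and $M\tau$ has mean $O(r\log n)$. Since $e^{-\kappa z^*}$ decays polynomially, every term in Proposition 3.1 has mean $O(r)$. Lemma 5.1(a) also gives the upper bound for $\gamma$.

*Step 2: chains satisfying (C5).* Fix $\xi\in\operatorname{int}I$ and a large constant $x_0>|\xi|+1$. Let $V$ have density proportional to $(1-v^2)^2$ on $[-1,1]$. Let $Q(x,\cdot)$ be $p\mathbf 1(x>x_0)$ times the density of
$$x+\xi+e^{-\kappa x}V.$$
For small $\varepsilon>0$, put $t=a^{-1}\log(1/\varepsilon)$ and
$$G_\varepsilon(x)=x-\varepsilon\int_0^x\Gamma(u-t)\,du,\qquad \pi_\varepsilon=G_\varepsilon'e^{-G_\varepsilon}.$$
For $\varepsilon=0$, put $G_0(x)=x$ and $\pi_0(x)=e^{-x}$.

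The maps $x\mapsto x+\xi+e^{-\kappa x}v$, $|v|\le1$, have derivative in $[1/2,3/2]$ and bounded second derivative. Hence $\pi_\varepsilon Q\le\pi_\varepsilon/2$ for a small constant $p\le1/2$. Let $(W_t)$ be the stationary chain with restart density $\mu_\varepsilon$ given by (5.8), and let $Z_t=G_\varepsilon(W_t)$.

As $q\ge1/2$, the uniform mixing coefficient at lag $l$ is at most $2^{-l}$. This implies $\beta(l)\le2^{-l}$ and $\rho(l)\le2^{1-l/2}$ (Bradley, 2005), so (C3) holds.

Given $Z_0>x_0$, a $Q$-transition has probability $p$. On such a transition,
$$D=(1-\varepsilon)\xi+O\big(e^{-\kappa W_0}+\varepsilon\mathbf 1(W_0\le t+|\xi|+2)\big)=(1-\varepsilon)\xi+O(e^{-\kappa Z_0}),$$
because $Z_0\le W_0$ and $\varepsilon=e^{-at}\le e^{-\kappa t}$. Given a restart, $Z_1$ is independent of $Z_0$ and has density at most $2e^{-z}$. Restarts therefore contribute $O(e^{-z})$ to each of the three conditional expectations in (C5). Since $\kappa\le1/2$, all these chains belong to $\mathcal U_\kappa$ for large $K$, with atom at $(1-\varepsilon)\xi$.

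*Step 3: the lower bound $n^{-a/(1+2a)}$.* Let $Y_i=W_i-|i/n-s|$, where $(W_t)$ is built from $\pi_0$ under $\mathrm P$ and from $\pi_\varepsilon$ under $\tilde{\mathrm P}$. We have
$$|G_\varepsilon'(x)-(1-\varepsilon)|\le\varepsilon\mathbf 1(x\le t+1)\lesssim e^{-ax},$$
and $G_\varepsilon''$ is bounded. So for large $K$, both models satisfy (C1) and (C2), with $\alpha=1$ and $\alpha=1-\varepsilon$ respectively, and with $c(u)\propto e^{-\alpha|u-s|}$. The two values of $c(s)$ differ by at least a constant times $\varepsilon$, and so do the two values of $\gamma$.

The chains differ only in their initial and restart densities, and $\int\pi_\varepsilon q=1-pe^{-x_0}$ is the same for both. For a constant $C$,
$$|\pi_\varepsilon-\pi_0|(y)+|\mu_\varepsilon-\mu_0|(y)\lesssim\varepsilon(1+|y-t|)e^{\varepsilon|y-t|}e^{-y}\mathbf 1(y>t-C).$$
Since $\mu_0(y)\ge e^{-y}/2$, bounding Hellinger distances by chi-square distances gives
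$$\sum_i\mathrm Eh_i^2\lesssim n\varepsilon^2e^{-t}=n\varepsilon^{2+1/a}.$$
Apply Lemma 5.3 with $\varepsilon$ a small multiple of $n^{-a/(1+2a)}$.

*Step 4: the lower bound $n_\kappa^{-1/d_\kappa}$.* Apply the local perturbation from Step 2 of the proof of Theorem 4.2, with its notation, to the chain built from $\pi_0$. For large arguments, $q$ is constant, $\mu_0(y)\asymp e^{-y}$ and $|\mu_0'(y)|\lesssim e^{-y}$. Thus (5.10) holds.

The function $\Psi=\sqrt Q$ is locally Lipschitz for $x>x_0$, and direct differentiation gives
$$\int\{(\partial_1+\partial_2)\Psi\}^2dy\lesssim1,\qquad \int(\partial_2\Psi)^2dy\lesssim e^{2\kappa x}.$$
Write the expression in braces in (5.9) as
$$\varepsilon_{i-1}\phi(x)(\partial_1+\partial_2)\Psi+\{\varepsilon_i\phi(y)-\varepsilon_{i-1}\phi(x)\}\partial_2\Psi.$$
Put $N_\varepsilon=n\varepsilon^{1/b}$. On the support of $\Psi$, the difference $y-x$ is bounded, so that
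$$|\varepsilon_i\phi(y)-\varepsilon_{i-1}\phi(x)|\lesssim\frac\varepsilon m\mathbf 1(t-C\le x\le t+m+C)+\frac\varepsilon{N_\varepsilon}.$$
Use these bounds for $x\le2\log n$, and the trivial bound $h_i^2\le2$ for larger $x$. Summing over the $O(N_\varepsilon)$ affected transitions gives
$$\sum_i\mathrm Eh_i^2\lesssim N_\varepsilon\varepsilon^2\Big\{e^{-t}+\frac{e^{-(1-2\kappa)t}}m\Big\}+\frac{\varepsilon^2\log n}{N_\varepsilon}+\frac1n.$$

Take $m=1$ if $\kappa<1/2$ and $m=t$ if $\kappa=1/2$. Let $\varepsilon$ be a small multiple of $n_\kappa^{-1/d_\kappa}$. The right-hand side is then $O(n_\kappa\varepsilon^{d_\kappa})+o(1)$, and Lemma 5.3 completes the proof. ∎
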